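# A short proof of the variance reduction lower bounds for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Li, Pardalos, Ramakrishnan and Resende, which derives a lower bound for the quadratic assignment problem from any partition of the flow and distance matrices. The proof divides each cost term between the two facilities involved. We also obtain their two theorems on partitions of minimum variance from a single formula, without computing the coefficients of any linear system. The same formula solves in closed form the weighted variance problem that they treated approximately.

**Keywords:** Quadratic assignment problem, lower bound, Gilmore–Lawler bound, reduction.

**AMS subject classifications:** 90B80, 90C27.

## 1. Introduction

Let $A=(a_{ij})$ and $B=(b_{ij})$ be real $n\times n$ matrices, and let $\Pi$ be the set of permutations of $\{1,\dots,n\}$. The quadratic assignment problem (QAP) of Koopmans and Beckmann [8] asks for the minimum over $p\in\Pi$ of

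$$f_{A,B}(p)=\sum_{i=1}^n\sum_{k=1}^n a_{ik}b_{p(i)p(k)}.$$

The term indexed by $(i,k)$ is the cost of the flow from facility $i$ to facility $k$ when they are placed at locations $p(i)$ and $p(k)$.

Li, Pardalos, Ramakrishnan and Resende [10, theorem 4.1] showed that any partitions $A=A_1+A_2$ and $B=B_1+B_2$ give a lower bound for the QAP. We call this their main theorem, since they name the resulting class of bounds as their primary object of study. To choose the partitions, they minimize a variance [10, theorems 4.2 and 4.3]. The approach was later used in a branch-and-bound algorithm [11].

In this paper, we give shorter proofs of these three theorems. No assumption is made on symmetry, signs or diagonal entries, and no outside result on the QAP is used. The NP-completeness theorem of [10] is independent of them and is not treated here.

Section 2 describes the earlier arguments. Section 3 proves the main theorem and then determines the partitions of minimum variance. Section 4 contains concluding remarks.

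## 2. Previous proofs and related bounds

### 2.1. GILMORE–LAWLER BOUND AND COST TRANSFERS

Gilmore [5] and Lawler [9] charge each facility for all of its outgoing flow, and minimize each charge separately. This gives

$$\mathrm{GLB}(A,B)=\min_{q\in\Pi}\sum_{i=1}^n\ \min_{p\in\Pi:\,p(i)=q(i)}\ \sum_{k=1}^n a_{ik}b_{p(i)p(k)}.$$

It is well known that one may first move cost between the terms indexed by $(i,k)$ and $(k,i)$. Forms of this idea occur in Frieze and Yadegar [4], Carraresi and Malucelli [3], Adams and Johnson [1], and Hahn and Grant [6]. In the $0$–$1$ formulation, it amounts to adding a skew-symmetric matrix to the $n^2\times n^2$ cost matrix; see Punnen and Pandey [12, theorem 2.4] and Hu and Sotirov [7, section 6].

We borrow this idea. Our observation is that the four-term objective of [10] is just one such transfer. Once this is seen, the theorem can be checked at a single permutation, without the $0$–$1$ formulation or the general results about it.

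### 2.2. THE ORIGINAL PROOFS

The proof of the main theorem in [10] expands $f_{A,B}(p)$ into four double sums, enlarges these to six, regroups them, and transposes three of the resulting sums. We start from the bound instead, where three of the four terms collapse into a single difference.

For the variance theorems, [10] first proves a lemma computing the coefficients of the normal equations for the variance of a matrix. These are combined into a system of $n^2$ equations, from which the coefficients of a second system of $n$ equations are computed by cases. We leave the equations in terms of averages, which makes the lemma and both computations unnecessary.

## 3. The lower bounds

Let $A=A_1+A_2$ and $B=B_1+B_2$, where $A_r=(a^{(r)}_{ij})$ and $B_r=(b^{(r)}_{ij})$ are arbitrary real matrices. As in [10], let $l_{ij}$ be the minimum of

$$\sum_{k=1}^n a^{(1)}_{ik}b^{(1)}_{jp(k)}+\sum_{k=1}^n\Big(a^{(2)}_{ki}b_{p(k)j}+a_{ki}b^{(2)}_{p(k)j}-a^{(2)}_{ki}b^{(2)}_{p(k)j}\Big)\tag{3.1}$$

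over all $p\in\Pi$ with $p(i)=j$.

**THEOREM 3.1** ([10, theorem 4.1])

The optimal value of the linear assignment problem with costs $l_{ij}$ is at most that of the QAP:

$$\min_{p\in\Pi}\sum_{i=1}^n l_{ip(i)}\le\min_{p\in\Pi}f_{A,B}(p).$$

*Proof*

Fix $p\in\Pi$, and put $c_{ik}=a_{ik}b_{p(i)p(k)}$ and $g_{ik}=a^{(1)}_{ik}b^{(1)}_{p(i)p(k)}$. Since

$$a^{(2)}b+ab^{(2)}-a^{(2)}b^{(2)}=ab-(a-a^{(2)})(b-b^{(2)})=ab-a^{(1)}b^{(1)},\tag{3.2}$$

evaluating (3.1) at $p$, with $j=p(i)$, gives

$$l_{ip(i)}\le\sum_{k=1}^n g_{ik}+\sum_{k=1}^n(c_{ki}-g_{ki}).\tag{3.3}$$

Sum over $i$. The $g$'s cancel, and the $c$'s add up to $f_{A,B}(p)$. □

In words, the flow from $i$ to $k$ costs $c_{ik}$. The sender pays $g_{ik}$, the receiver pays the rest, and $l_{ij}$ is the least that facility $i$ can pay at location $j$. The Gilmore–Lawler bound is the case in which the sender pays everything.

### 3.1. REDUCTIONS OF MINIMUM VARIANCE

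We use the notation of [10]. For a vector or matrix, $\gamma$ denotes the average of its entries, and $V$ the sum of their squared deviations from that average. The rows of an $n\times n$ matrix $M$ are written $m_i$ and its columns $m_j^{\mathrm T}$. Its total variance is

$$T(M,\lambda)=\lambda\sum_{i=1}^nV(m_i)+(1-\lambda)V(M),\qquad 0\le\lambda\le1.$$

The problem is to choose $\Delta=(\delta_{ij})$ so that $M=A+\Delta$ has minimum total variance. One then takes $A_1=M$ and $A_2=-\Delta$. The matrix $B$ is treated in the same way.

Deviations from an average sum to zero, so $\partial V(x)/\partial x_k=2(x_k-\gamma(x))$. Hence

$$e_{ij}:=\frac12\,\frac{\partial T(M,\lambda)}{\partial m_{ij}}=m_{ij}-\lambda\gamma(m_i)-(1-\lambda)\gamma(M).\tag{3.4}$$

The function $T$ is a nonnegative combination of squares of linear forms, and is therefore convex. Its minimizers on an affine subspace are thus its stationary points there. For unrestricted $\Delta$, the condition is

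$$e_{ij}=0,\qquad i,j=1,\dots,n.\tag{3.5}$$

For $\Delta$ with constant columns, that is, $\delta_{ij}=x_j$ for all $i$, it is

$$\sum_{i=1}^n e_{ij}=0,\qquad j=1,\dots,n.\tag{3.6}$$

System (3.5) is system (4.9) of [10]. Moving the terms in $A$ to the right gives the equivalent form

$$\lambda(\delta_{ij}-\gamma(\delta_i))+(1-\lambda)(\delta_{ij}-\gamma(\Delta))=\lambda(\gamma(a_i)-a_{ij})+(1-\lambda)(\gamma(A)-a_{ij}).$$

This is system (4.10) of [10], and its sum over $i$ is system (4.14). (In both, a factor $\delta_{il}$ is missing from the first sum as printed.)

**THEOREM 3.2** ([10, theorem 4.2])

For $0\le\lambda\le1$ and any value of $\delta_{nn}$, system (3.5) is solved by

$$\delta_{ij}=a_{nn}-a_{ij}+\delta_{nn}.$$

If $\lambda<1$, there are no other solutions.

*Proof*

The formula says that $M$ is constant, in which case (3.4) vanishes. Conversely, (3.5) makes $m_{ij}$ independent of $j$. Then $\gamma(m_i)=m_{ij}$, and (3.5) reads $(1-\lambda)(m_{ij}-\gamma(M))=0$. □

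The condition $\lambda<1$ is not stated in [10], but the last assertion needs it: for $\lambda=1$, the solutions are all $M$ with constant rows.

**THEOREM 3.3** ([10, theorem 4.3])

For $0\le\lambda\le1$, the solutions $\Delta$ of (3.6) with constant columns are exactly

$$\delta_{ij}=\gamma(a_n^{\mathrm T})-\gamma(a_j^{\mathrm T})+\delta_{nn},$$

where $\delta_{nn}$ is arbitrary.

*Proof*

The row averages of $M$ add up to $n\gamma(M)$, so (3.4) gives

$$\sum_{i=1}^n e_{ij}=n\big(\gamma(m_j^{\mathrm T})-\gamma(M)\big).$$

Thus (3.6) says that the column averages $\gamma(m_j^{\mathrm T})=\gamma(a_j^{\mathrm T})+x_j$ are all equal, which is the stated formula. □

### 3.2. THE WEIGHTED PROBLEM

The two preceding theorems serve in [10] as steps towards a problem that weighs the variances of both parts of $A$. With $X=A_2$, this problem, numbered (4.2) there, is to minimize

$$\Phi(X)=\theta\,T(A-X,\lambda)+(1-\theta)\,T(X^{\mathrm T},\lambda),\qquad X\in\mathbb R^{n\times n}.$$

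No closed form is obtained in [10]. The approximation proposed there, scheme R1, takes $X$ to be $\theta A$ plus a constant matrix. Formula (3.4) gives the exact answer.

For $\theta=0$ and $\theta=1$, the choices $X=0$ and $X=A$, respectively, attain the minimum $\Phi=0$. For the other values we use the classical decomposition from the two-way analysis of variance; a related decomposition is applied to the QAP in [2]. Write

$$a_{ij}=\gamma(A)+u_i+v_j+z_{ij},\qquad u_i=\gamma(a_i)-\gamma(A),\quad v_j=\gamma(a_j^{\mathrm T})-\gamma(A).$$

The vectors $u$ and $v$, and every row and column of $(z_{ij})$, have sum zero.

**THEOREM 3.4**

For $0<\theta<1$ and $0\le\lambda\le1$, the minimizers of $\Phi$ are exactly the matrices

$$x_{ij}=\kappa+\rho u_i+\sigma v_j+\theta z_{ij},\qquad\kappa\in\mathbb R,$$

where

$$\rho=\frac{\theta(1-\lambda)}{1-\theta\lambda},\qquad\sigma=\frac{\theta}{1-(1-\theta)\lambda}.$$

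*Proof*

At such an $X$, formula (3.4), applied to $X^{\mathrm T}$ and to $A-X$, gives

$$\begin{aligned}\frac12\,\frac{\partial\Phi}{\partial x_{ij}}={}&(1-\theta)\big[\rho u_i+(1-\lambda)\sigma v_j+\theta z_{ij}\big]\\&-\theta\big[(1-\lambda)(1-\rho)u_i+(1-\sigma)v_j+(1-\theta)z_{ij}\big].\end{aligned}$$

The terms in $z_{ij}$ cancel, and those in $u_i$ and $v_j$ cancel by the choice of $\rho$ and $\sigma$. Since $\Phi$ is quadratic, it follows that for every matrix $D$,

$$\Phi(X+D)-\Phi(X)=\theta\,T(D,\lambda)+(1-\theta)\,T(D^{\mathrm T},\lambda)\ge0.$$

Equality holds if $D$ is constant. Conversely, equality forces each row and each column of $D$ to be constant, so $D$ is constant. □

The minimizer takes $O(n^2)$ arithmetic operations to compute, as does scheme R1. For $\lambda=0$ we have $\rho=\sigma=\theta$, so R1 is exact in that case.

## 4. Concluding remarks

The original proof of the main theorem was already elementary, and ours shares with it the final exchange of the order of summation. What has been removed is the expansion and regrouping of the objective function. The only algebra left is the scalar identity (3.2), and this is itself a special case of the theorem. Indeed, for $n=1$ the theorem states that $a^{(1)}b^{(1)}+a^{(2)}b+ab^{(2)}-a^{(2)}b^{(2)}\le ab$, and changing the signs of $A$, $A_1$ and $A_2$ gives the reverse inequality.

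The form (3.3) also shows a case in which a partition has no effect. If $A_1$ and $B_1$ are symmetric, then $g_{ik}=g_{ki}$, so the $g$'s cancel for each $i$ separately and the bound equals $\mathrm{GLB}(A^{\mathrm T},B^{\mathrm T})$. In particular, for symmetric $A$ and $B$, scheme R1 returns the Gilmore–Lawler bound for every $\theta$.

Theorems 3.2–3.4 minimize variances, which serve only as a guide in choosing the partitions. We do not claim that these partitions maximize the bound of theorem 3.1, or that the exact minimizer in theorem 3.4 gives a better bound than scheme R1.
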